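\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\tp}{\mathrm{T}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of Stability Bounds for Extremum Seeking of Static
Quadratic Maps via an Implicit Euler Step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For gradient-based extremum seeking (ES) of an uncertain $n$-dimensional
static quadratic map, Yang and Fridman derived explicit error bounds from a
linear matrix inequality and a scalar inequality on the small parameter. We
give a short, self-contained proof of their continuous-time theorem, with the
same hypotheses, constants and decay rate. Over one dither period, the error
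makes an implicit Euler step of the averaged system, up to one small
remainder. A single comparison argument then gives boundedness and decay
together. Neither a state transformation nor the variation of constants
formula is needed. The argument also proves their discrete-time theorem, under
a weaker matrix inequality, for dither frequencies that are distinct in
absolute value. The original proof needs this frequency condition too, and the
statement is false without it.
\end{abstract}

\begin{IEEEkeywords}
Extremum seeking, Averaging, Implicit Euler method, Practical stability.
\end{IEEEkeywords}

\section{Introduction}

ES steers the input of an unknown map towards its optimizer by adding a
periodic dither to the input and correlating the measured output with that
dither. Since the work of Krstic and Wang \cite{kw00}, its stability has
mostly been studied by averaging. In its classical form \cite{khalil02},
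averaging says that a fast enough dither works, without saying how fast it
must be.

In \cite{fz20}, Fridman and Zhang made averaging quantitative by passing to a
time-delay system. Zhu and Fridman applied this to ES in one and two variables
by means of Lyapunov--Krasovskii functionals \cite{zf22}. In \cite{yf23}, Yang
and Fridman simplified the analysis and covered $n$ variables, uncertain
Hessians and discrete time. Their proof rewrites the error dynamics, term by
term, as a neutral system, and then changes the state to obtain a linear
system with three distributed-delay disturbances. Assuming that the error
stays in a ball, it bounds the disturbances and the transition matrix and
applies the variation of constants formula. A further argument removes the
assumption.

Later on, Katz et al.\ replaced the time-delay model in averaging by a
delay-free transformation \cite{kfm24}. Such transformations were applied to
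bounded ES in \cite{mmf25}, and to unbiased and classical ES with delays in
\cite{jfy25,jfy26}. For scalar maps, Karafyllis and Krstic obtained explicit
non-local bounds from the classical periodic change of variables
\cite[Lemma~1]{kk26}. These works treat other or wider settings and have their
own constants. Like \cite{yf23}, they construct a new state, estimate its
dynamics and transfer the result back to the error.

Another classical route compares the state at the two ends of a time window.
Aeyels and Peuteman based averaging on Lyapunov functions that need only
decrease over such windows \cite{ap99}. In \cite[Prop.~7.1]{bcs18}, a window
is written as a perturbed explicit Euler step of the averaged system.
Recently, Rodrigues et al.\ derived a one-period Lyapunov inequality for
scalar event-triggered ES, using a change of variables, Gronwall's inequality
and a separate invariance argument \cite{rokj26}.

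In this paper, we follow the second route, but freeze the state at the
\emph{end} of the window. One period then becomes an \emph{implicit} Euler
step, which contracts in the Lyapunov norm for every step size. This property
of the implicit Euler method is well known (see, e.g., \cite{dh72}). The
first-crossing argument that we combine with it is standard for delay
inequalities \cite{halanay66}. Our contribution is to show that these two
tools suffice for the results of \cite{yf23}, constants included. First, we
prove \cite[Theorem~1]{yf23} from one scalar inequality for the error itself.
Second, we prove \cite[Theorem~2]{yf23} in the same way, under a weaker linear
matrix inequality (LMI) and with a necessary correction of its frequency
condition (Remark~\ref{rem:freq}). Third, we obtain ultimate bounds on a
larger range of the small parameter, at a somewhat slower guaranteed rate.

Sections \ref{sec2} and \ref{sec3} deal with continuous and discrete time,
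each giving the theory and then an example. Section \ref{sec4} draws
conclusions, and the Appendix completes the proofs.

\textbf{Notation:} We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$
for the matrix norm it induces. Inequalities between symmetric matrices are
understood in the sense of quadratic forms, and $\ast$ stands for a block
determined by symmetry. For $P>0$, let $|u|_P=(u^{\tp}Pu)^{1/2}$. Thus
$I_n\le P\le pI_n$ gives $|u|\le|u|_P\le\sqrt p\,|u|$.

\section{Continuous-Time ES}\label{sec2}

\subsection{An Implicit-Step Approach to ES}

The setting is that of \cite{yf23}. The measured output is
\begin{equation}
y=Q^*+\tfrac12(\theta-\theta^*)^{\tp}H(\theta-\theta^*),\quad H=H^{\tp}>0,
\label{map}
\end{equation}
and the input $\theta\in\mathbf{R}^n$ is generated by
\[
\theta(t)=\hat\theta(t)+S(t),\qquad \dot{\hat\theta}(t)=KM(t)y(t).
\]
Here $K=\mathrm{diag}\{k_1,\dots,k_n\}$ with $k_i<0$, and
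\begin{equation}
S_i(t)=a_i\sin(\omega_it),\quad M_i(t)=\tfrac{2}{a_i}\sin(\omega_it),
\quad a_i\ne0. \label{dither}
\end{equation}
The frequencies are $\omega_i=2\pi l_i/\varepsilon$, where $l_1,\dots,l_n$ are
distinct positive integers. The error $x=\hat\theta-\theta^*$ (denoted by
$\tilde\theta$ in \cite{yf23}) obeys
\begin{equation}
\begin{aligned}
\dot x(t)&=f(t,x(t)),\\
f(t,u)&=KM(t)\big[Q^*+\tfrac12(u+S(t))^{\tp}H(u+S(t))\big].
\end{aligned}\label{sys}
\end{equation}
We use the following assumptions.

\textbf{A1} $|x(0)|\le\sigma_0$.

\textbf{A2} $|Q^*|\le Q_M^*$.

\textbf{A3} $\|H-\bar H\|\le\kappa$ for a known $\bar H>0$, and
$\|H\|\le H_M$.

Fix $\sigma>\sigma_0>0$. With $\bar a=(\sum_ia_i^2)^{1/2}$ and
$\mu=(\sum_i4k_i^2/a_i^2)^{1/2}$, the constants of \cite{yf23} are
\begin{gather*}
\Delta=\mu\big[Q_M^*+\tfrac12H_M(\sigma+\bar a)^2\big],\quad
\Delta_1=\tfrac12H_M\max_i|k_i|,\\
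\Delta_2=\tfrac12\mu H_M\sigma,\qquad \Delta_3=\tfrac12\mu H_M\bar a.
\end{gather*}
We put $D=\Delta_1+\Delta_2+\Delta_3$.

Since $|S|\le\bar a$, $|KM|\le\mu$ and
$\partial f/\partial u=KM(u+S)^{\tp}H$, for $|u|,|v|\le\sigma$ we have
\begin{equation}
\begin{aligned}
|f(t,u)|&\le\Delta\quad(\text{strictly, if }|u|<\sigma),\\
|f(t,u)-f(t,v)|&\le2(\Delta_2+\Delta_3)|u-v|.
\end{aligned}\label{bounds}
\end{equation}
For fixed $u$, the function $f(t,u)-KM(t)S^{\tp}(t)Hu$ is odd and
$\varepsilon$-periodic in $t$, so its mean is zero. The mean of $MS^{\tp}$ is
$I_n$, by orthogonality of the sines. Hence
\begin{equation}
\int_{t-\varepsilon}^tf(s,u)\dd s=\varepsilon KHu. \label{mean}
\end{equation}

Let scalars $\delta,\zeta>0$, $p\ge1$ and a matrix $P$ satisfy
\begin{equation}
\begin{gathered}
I_n\le P\le pI_n,\\
\Phi_1=\begin{bmatrix}
\bar HKP+PK\bar H+2\delta P+\zeta\kappa^2I_n & PK\\
\ast & -\zeta I_n
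\end{bmatrix}<0.
\end{gathered}\label{lmi}
\end{equation}
At the vector $(u,w)$ with $w=(H-\bar H)u$, the quadratic form of $\Phi_1$
equals $2u^{\tp}PKHu+2\delta|u|_P^2+\zeta(\kappa^2|u|^2-|w|^2)$. The last term
is nonnegative, and so
\begin{equation}
u^{\tp}PKHu\le-\delta|u|_P^2,\qquad u\in\mathbf{R}^n. \label{diss}
\end{equation}
Multiplication by $u^{\tp}P$ and the Cauchy--Schwarz inequality now show that,
for every $h>0$,
\begin{equation}
\begin{aligned}
&u=v+hKHu+r\\
&\qquad\Longrightarrow\quad(1+h\delta)|u|_P\le|v|_P+\sqrt p\,|r|.
\end{aligned}\label{euler}
\end{equation}

We apply this to one dither period. Suppose that $t\ge\varepsilon$ and
$|x|\le\sigma$ on $[t-\varepsilon,t]$. By (\ref{mean}) with $u=x(t)$,
\begin{align*}
x(t)&=x(t-\varepsilon)+\varepsilon KHx(t)+r,\\
r&=\int_{t-\varepsilon}^t\big[f(s,x(s))-f(s,x(t))\big]\dd s.
\end{align*}
From (\ref{bounds}) we get $|x(s)-x(t)|\le(t-s)\Delta$, and then
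$|r|\le\varepsilon^2\Delta(\Delta_2+\Delta_3)$. Therefore (\ref{euler}) gives
\begin{equation}
(1+\varepsilon\delta)\big(|x(t)|_P-R\big)\le|x(t-\varepsilon)|_P-R,
\label{key}
\end{equation}
where $R=\sqrt p\,\varepsilon\Delta(\Delta_2+\Delta_3)/\delta$. In words, the
excess of $|x|_P$ over $R$ shrinks by a fixed factor in each period.

To state the theorem, define
\begin{align*}
\Phi_2(s)&=p\Big(\sigma_0+\frac{s\Delta(2D+3\delta)}{2\delta}\Big)^2
-\Big(\sigma-\frac{s\Delta}{2}\Big)^2,\\
U(s)&=s\Delta\Big(\frac{\sqrt p\,D}{\delta}+\frac12\Big).
\end{align*}

\begin{theorem}[Yang and Fridman {\cite[Theorem~1]{yf23}}]\label{thm1}
Assume \textbf{A1}--\textbf{A3} and (\ref{lmi}), and let $\varepsilon^*>0$
satisfy $\Phi_2(\varepsilon^*)<0$. For every
$\varepsilon\in(0,\varepsilon^*]$, the solution of (\ref{sys}) exists for all
$t\ge0$. It obeys
\begin{equation}
|x(t)|<|x(0)|+\varepsilon\Delta<\sigma \label{c1}
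\end{equation}
for $0\le t\le\varepsilon$, and
\begin{equation}
|x(t)|<\sqrt p\,\e^{-\delta(t-\varepsilon)}
\big(|x(0)|+\tfrac32\varepsilon\Delta\big)+U(\varepsilon)<\sigma \label{c2}
\end{equation}
for $t\ge\varepsilon$. In particular, the ball $\{|x|<U(\varepsilon)\}$
attracts these solutions exponentially, with decay rate $\delta$.
\end{theorem}

\begin{proof}
See Appendix A1.
\end{proof}

\begin{remark}
The choice of the frozen point matters. Freezing at $x(t-\varepsilon)$ leads
to the matrix $I_n+\varepsilon KH$, whose $P$-norm is not controlled by
(\ref{diss}) alone. Freezing at $x(t)$ needs only (\ref{diss}). Its factor
$(1+\varepsilon\delta)^{-1}$ is slightly larger than
$\e^{-\varepsilon\delta}$, but Appendix A1 shows that the difference costs at
most $\varepsilon\Delta/4$, which fits within $U(\varepsilon)-R$.
\end{remark}

\begin{remark}\label{rem:diag}
Throughout the paper, $\Phi_1<0$ is used only through (\ref{diss}). If $H$ is
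diagonal with diagonal entries at least $H_m>0$, then (\ref{diss}) holds with
$P=I_n$ and $\delta=H_m\min_i|k_i|$. Taking $p=1$, we therefore also obtain
the diagonal cases \cite[Corollaries~1 and~2]{yf23}, the latter under the
frequency condition (\ref{freq}) below.
\end{remark}

If the rate $\varepsilon^{-1}\ln(1+\varepsilon\delta)$ is acceptable in place
of $\delta$, then (\ref{key}) gives a smaller ball under a weaker condition.

\begin{corollary}\label{cor1}
Assume \textbf{A1}--\textbf{A3} and (\ref{lmi}), and let $\varepsilon>0$
satisfy $\sqrt p(\sigma_0+\varepsilon\Delta)<\sigma$ and $R<\sigma$. Then the
solution of (\ref{sys}) obeys
\[
|x(t)|<R+(\sigma-R)(1+\varepsilon\delta)^{-\lfloor t/\varepsilon\rfloor},
\quad t\ge0.
\]
\end{corollary}

\begin{proof}
Suppose that $t$ is the first time with $|x(t)|_P=\sigma$. By (\ref{bounds})
and the first condition, $t>\varepsilon$. Then (\ref{key}) gives
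$(1+\varepsilon\delta)(\sigma-R)<\sigma-R$, which is impossible. So
$|x|_P<\sigma$ at all times, and we may apply (\ref{key})
$\lfloor t/\varepsilon\rfloor$ times.
\end{proof}

\subsection{Example}

Take the two-variable example of \cite{yf23}: $Q_M^*=0$, $H=2I_2$, $H_M=2$,
$k_i=-0.01$, $a_i=0.2$, $\sigma_0=\sqrt2$ and $\sigma=2\sqrt2$. Then
$\Delta=0.968\sqrt2$ and $(\Delta_1,\Delta_2,\Delta_3)=(0.01,0.4,0.04)$.
Remark~\ref{rem:diag} gives $p=1$ and $\delta=0.02$.

Theorem~\ref{thm1} allows $\varepsilon\le0.042$, as reported in \cite{yf23},
with the ultimate bound $23\varepsilon\Delta$. Corollary~\ref{cor1} allows
$\varepsilon\le0.093$, with the ultimate bound $22\varepsilon\Delta$. At the
upper end of that range the bound is close to $\sigma$, so it certifies little
more than boundedness there.

\section{Discrete-Time ES}\label{sec3}

We keep the notation of Section \ref{sec2}. In \cite[Theorem~2]{yf23}, our $K$
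and $\delta$ are called $L$ and $\lambda$, and the constants
$\Delta_1,\Delta_2,\Delta_3$ are $T-1$ times ours, where $T$ is the dither
period.

\subsection{An Implicit-Step Approach to ES}

For the map (\ref{map}), the algorithm is $\theta(j)=\hat\theta(j)+S(j)$,
$\hat\theta(j+1)=\hat\theta(j)+\varepsilon KM(j)y(j)$. With $f$ as in
(\ref{sys}), the error obeys
\begin{equation}
x(j+1)=x(j)+\varepsilon f(j,x(j)). \label{dsys}
\end{equation}
The frequencies in (\ref{dither}) are now $\omega_i=2\pi\alpha_i/T$, where the
integers $T$ and $\alpha_i$ satisfy
\begin{equation}
0<|\alpha_i|<T/2,\qquad|\alpha_i|\ne|\alpha_m|\ \text{ for }i\ne m.
\label{freq}
\end{equation}
Set $h=T\varepsilon$ and $\eta=(T-1)\varepsilon$. Since (\ref{freq}) forces
$T\ge3$, we have $2\varepsilon\le\eta$ and $h\le2\eta$.

By (\ref{freq}), $T$ never divides $\alpha_i+\alpha_m$, and it divides
$\alpha_i-\alpha_m$ only if $i=m$. The identity
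$2\sin\phi\sin\psi=\cos(\phi-\psi)-\cos(\phi+\psi)$ then shows that $MS^{\tp}$
has mean $I_n$. An odd $T$-periodic sequence has mean zero. Hence, as in
(\ref{mean}),
\[
\varepsilon\sum_{i=j-T}^{j-1}f(i,u)=hKHu.
\]
Suppose that $j\ge T$ and $|x(i)|\le\sigma$ for $j-T\le i<j$. Taking
$u=x(j-1)$, we obtain
\begin{align*}
x(j)&=x(j-T)+hKHx(j)+r,\\
r&=\varepsilon\sum_{i=j-T}^{j-1}\big[f(i,x(i))-f(i,x(j-1))\big]\\
&\quad+hKH\big[x(j-1)-x(j)\big].
\end{align*}
Each step in this window has length at most $\varepsilon\Delta$. Using
(\ref{bounds}), $\sum_i(j-1-i)=T(T-1)/2$ and $\|KH\|\le2\Delta_1$, we find
\[
|r|\le h\eta\Delta(\Delta_2+\Delta_3)+2h\varepsilon\Delta\Delta_1
\le h\eta\Delta D.
\]
With $R_d=\sqrt p\,\eta\Delta D/\delta$, (\ref{euler}) gives
\begin{equation}
(1+h\delta)\big(|x(j)|_P-R_d\big)\le|x(j-T)|_P-R_d. \label{dkey}
\end{equation}
Note that no bound on $x(j)$ itself was assumed.

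\begin{theorem}[cf.\ {\cite[Theorem~2]{yf23}}]\label{thm2}
Assume \textbf{A1}--\textbf{A3}, (\ref{lmi}) and (\ref{freq}), and let
$\varepsilon^*>0$ satisfy $\Phi_2((T-1)\varepsilon^*)<0$. For every
$\varepsilon\in(0,\varepsilon^*]$, the number $\rho=1-\varepsilon\delta$ lies
in $(0,1)$, and the solution of (\ref{dsys}) obeys
\begin{equation}
|x(j)|<|x(0)|+\eta\Delta<\sigma \label{d1}
\end{equation}
for $0\le j\le T-1$, and
\begin{equation}
|x(j)|<\sqrt p\,\rho^{\,j-T+1}\big(|x(0)|+\tfrac32\eta\Delta\big)+U(\eta)
<\sigma \label{d2}
\end{equation}
for $j\ge T-1$. In particular, the ball $\{|x|<U(\eta)\}$ attracts these
solutions exponentially, with factor $\rho$ per step.
\end{theorem}

\begin{proof}
See Appendix A2.
\end{proof}

\begin{remark}
The LMI of \cite[Theorem~2]{yf23} is $\Phi_1+\varepsilon^*N^{\tp}PN<0$ with
$N=[\,K\bar H\ \ K\,]$. It implies $\Phi_1<0$, so Theorem~\ref{thm2} reaches
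the same conclusion from a weaker LMI. The additional hypothesis
$\delta\varepsilon^*<1$ made there follows from the others.
\end{remark}

\begin{remark}\label{rem:freq}
In \cite{yf23}, the second condition in (\ref{freq}) is written as
$\alpha_i\ne\alpha_m$. However, the proof there uses that $MS^{\tp}$ has mean
$I_n$, which fails if $\alpha_i=-\alpha_m$. The statement fails in that case
too. Indeed, $a_ix_i/k_i+a_mx_m/k_m$ is then constant along (\ref{dsys}). If
it is nonzero initially, $|x(j)|$ has a positive lower bound independent of
$j$ and $\varepsilon$, whereas $U(\eta)\to0$ as $\varepsilon\to0$. All the
other hypotheses hold, for instance, with $H=\bar H=P=-K=I_n$, $\kappa=0$,
$p=1$, $\delta=1/2$, $\zeta=2$ and small $\varepsilon^*$. So (\ref{freq})
removes only frequencies for which the statement is false.
\end{remark}

\begin{corollary}\label{cor2}
Assume \textbf{A1}--\textbf{A3}, (\ref{lmi}) and (\ref{freq}), and let
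$\varepsilon>0$ satisfy $\sqrt p(\sigma_0+\eta\Delta)<\sigma$ and
$R_d<\sigma$. Then the solution of (\ref{dsys}) obeys
\[
|x(j)|<R_d+(\sigma-R_d)(1+h\delta)^{-\lfloor j/T\rfloor},\quad j\ge0.
\]
\end{corollary}

\begin{proof}
Induction gives $|x(j)|_P<\sigma$, by (\ref{bounds}) for $j<T$ and by
(\ref{dkey}) for $j\ge T$. Now apply (\ref{dkey}) $\lfloor j/T\rfloor$ times.
\end{proof}

\subsection{Example}

Take the scalar example of \cite{yf23}: $Q_M^*=0$, $H=H_M=2$, $K=-0.1$,
$a_1=0.2$, $\sigma_0=1$ and $\sigma=\sqrt2$. For the frequency
$\omega_1=\pi/2$ simulated there, we take $T=4$. Then
$\Delta=(\sqrt2+0.2)^2$, $D=\sqrt2+0.3$, $p=1$ and $\delta=0.2$.
Theorem~\ref{thm2} allows $\varepsilon\le0.005$, and Corollary~\ref{cor2}
allows $\varepsilon\le0.021$. The value $0.015$ in \cite{yf23} comes from the
inequality of Theorem~\ref{thm2} with $T=2$, which is not a period of this
dither.

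\section{Conclusion}\label{sec4}

The bounds of Yang and Fridman for static quadratic maps follow from reading
one dither period as an implicit Euler step. The proof works on the estimation
error directly, with one remainder and one comparison function. The same LMI
and the same argument serve in discrete time, provided the frequencies are
distinct in absolute value. It would be interesting to see whether ES with
delayed or sampled measurements can be handled as briefly.

\section*{Appendix}

\subsection*{A1: Proof of Theorem \ref{thm1}}

We begin with two facts about the constants. The first bracket in
$\Phi_2(\varepsilon^*)$ exceeds $\varepsilon^*\Delta/2$, so
$\Phi_2(\varepsilon^*)<0$ forces the second bracket to be positive. Taking
square roots and using $\varepsilon\le\varepsilon^*$, we get
\begin{equation}
\sqrt p\big(\sigma_0+\tfrac32\varepsilon\Delta\big)+U(\varepsilon)<\sigma.
\label{room}
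\end{equation}
This gives the right-hand inequalities in (\ref{c1}) and (\ref{c2}). Next,
\begin{equation}
\delta\le\|KH\|\le H_M\max_i|k_i|\le\Delta/(4\sigma). \label{rate}
\end{equation}
For the first inequality, take an eigenvector of $P$ in (\ref{diss}). For the
last, use $(\sigma+\bar a)^2\ge4\sigma\bar a$ and $\mu\bar a\ge2\max_i|k_i|$.

Put $c=\sqrt p(|x(0)|+\varepsilon\Delta)<\sigma$ and $q=\varepsilon\delta$,
and define
\[
g(t)=\e^{-\delta t}+q,\qquad b(t)=R+cg(t).
\]
By (\ref{rate}), $cq\le\varepsilon\Delta/4$. Together with (\ref{room}), this
gives
\begin{equation}
b(t)\le c\,\e^{-\delta t}+U(\varepsilon)<\sigma,\qquad t\ge0. \label{bar}
\end{equation}
Since $\e^{-q}\ge1-q$, we have $g\ge1$ on $[0,\varepsilon]$ and, for
$t\ge\varepsilon$,
\begin{equation}
\begin{aligned}
(1+q)g(t)&\ge(1-q^2)\e^{-\delta(t-\varepsilon)}+q+q^2\\
&\ge g(t-\varepsilon).
\end{aligned}\label{super}
\end{equation}

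We claim that $|x|_P<b$ as long as the solution exists. This holds at time
$0$. Suppose that equality first occurs at time $t$. By (\ref{bar}),
$|x|<\sigma$ on $[0,t]$, and so $|\dot x|<\Delta$ there. If
$t\le\varepsilon$, then $|x(t)|_P\le c<b(t)$, a contradiction. If
$t>\varepsilon$, then (\ref{key}) gives
\[
(1+q)\,cg(t)\le|x(t-\varepsilon)|_P-R<cg(t-\varepsilon),
\]
which contradicts (\ref{super}). This proves the claim.

Thus $|x|<\sigma$, so the solution exists for all $t\ge0$ and
$|\dot x|<\Delta$. The latter gives (\ref{c1}), and the claim together with
(\ref{bar}) gives (\ref{c2}).\ \rule{0.5em}{0.5em}

\subsection*{A2: Proof of Theorem \ref{thm2}}

As in Appendix A1, (\ref{room}) holds with $\eta$ in place of $\varepsilon$.
This gives the right-hand inequalities in (\ref{d1}) and (\ref{d2}). Put
$c=\sqrt p(|x(0)|+\eta\Delta)<\sigma$ and $q=h\delta$. By (\ref{rate}) and
$h\le2\eta$, we have $q\le\eta\Delta/(2\sigma)<1$. Hence
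$\rho=1-q/T\in(0,1)$ and $cq\le\eta\Delta/2$. With $g(j)=\rho^j+q$ and
$b(j)=R_d+cg(j)$, it follows that
\begin{equation}
b(j)\le c\rho^j+U(\eta)<\sigma,\qquad j\ge0. \label{dbar}
\end{equation}
Bernoulli's inequality gives $\rho^T\ge1-q$. So $g(j)\ge1$ for $0\le j<T$ and,
for $j\ge T$,
\[
(1+q)g(j)\ge(1-q^2)\rho^{\,j-T}+q+q^2\ge g(j-T).
\]

We prove $|x(j)|_P<b(j)$ by induction. Suppose that it holds at all indices
$i<j$, so that $|x(i)|<\sigma$ at those indices. If $j<T$, then (\ref{bounds})
gives (\ref{d1}), and therefore $|x(j)|_P<c<b(j)$. If $j\ge T$, then
(\ref{dkey}) gives
\[
(1+q)\big(|x(j)|_P-R_d\big)<cg(j-T)\le(1+q)\,cg(j),
\]
that is, $|x(j)|_P<b(j)$. This completes the induction, and (\ref{d2}) follows
from (\ref{dbar}).\ \rule{0.5em}{0.5em}

\end{document}
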